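\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dif}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\fa}{\mathfrak a}
\newcommand{\wto}{\rightharpoonup}

\title{Coupled Optimal Transport with Arbitrary Source Measures:\\ Sharp Existence, Relaxation, and Finite-Element Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coupled optimal transport (OT) model of Gu, Sun, and Xu determines a transport plan together with an elastic deformation guided by landmarks. It is known to have a solution when the source measure has a bounded density. However, this excludes curves and surfaces, and it leaves open whether the discrete model approximates the continuous one. This paper treats arbitrary source measures in $\R^p$, $p\geqslant2$. We prove that the model is solvable for all admissible data if and only if the source charges no set of zero $H^1$ capacity. For every source and continuous costs of power growth, we compute the relaxed functional. We then identify the almost sure $\Gamma$-limit of the finite-element problem with $N$ random samples and mesh size $\delta$, in every scaling regime. The threshold is $N\asymp\log(1/\delta)$ for $p=2$ and $N\asymp\delta^{2-p}$ for $p\geqslant3$. Above it the discretization is consistent, and below it the plan and the deformation decouple. At the threshold, the coupling penalty is replaced by an explicit Moreau envelope.
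\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two probability measures through the cheapest way of moving one onto the other \cite{Vil}. Since an optimal plan need not resemble a plausible deformation, several models add a regularity requirement. One may penalize the transport map by a Sobolev energy \cite{Lou} or by a nonlocal energy \cite{CDIS}. One may also use a transport cost as the fidelity term of diffeomorphic registration \cite{FCVP}, for which consistency under sampling was proved in \cite{LGL}. Recently, Gu, Sun, and Xu \cite{GSX} introduced the coupled OT model. There a plan is tied by a penalty to an $H^1$ displacement field, which carries a linear elastic energy and is fitted to a few landmarks.

The well-definedness of this model rests on \cite[Theorem 2.2]{GSX}, which gives a minimizer when the source measure $\mu$ has a density in $L^\infty$. We know of no other existence result for it. Shapes, however, are often measures on curves or surfaces, and computations replace $\mu$ by finitely many atoms. Both cases are delicate, because an $H^1$ field can be changed near a point at arbitrarily small cost. The convergence theorems of \cite{GSX} concern iterations for a fixed discrete problem and do not relate that problem to the continuous one.

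In this paper, we remove the restriction on $\mu$ and prove three results.
\begin{enumerate}
\item The bounded density assumption can be replaced by the requirement that $\mu$ vanish on sets of zero capacity, and this requirement is necessary (Theorem~\ref{thm:exist}).
\item For an arbitrary $\mu$, the relaxed problem has an explicit form and always has a solution. It yields a criterion for the original infimum to be attained (Theorem~\ref{thm:relax}).
\item For an arbitrary $\mu$ and every relative scaling of sample size and mesh size, the finite-element problems of \cite{GSX} have an explicit almost sure $\Gamma$-limit (Theorem~\ref{thm:limit}). This gives a necessary and sufficient condition for consistency (Corollary~\ref{cor:threshold}).
\end{enumerate}

Several ideas come from earlier work. The semicontinuity of integrals against measures that vanish on sets of zero capacity is classical, as is the fact that Sobolev energies ignore such sets \cite{FP,DM83,DMM}. So is the approximation of plans by maps \cite{Pra}. Our critical limit is a relative of the ``strange term'' of Cioranescu and Murat \cite{CM}, and our use of localized correctors follows their method. Related limits are known for random holes \cite{PV}, periodically pinned lattices \cite{Sig}, and point interactions \cite{CCF}. The closest sampling result is due to Calder, Slep\v cev, and Thorpe \cite{CST}. For scalar graph Laplacians and smooth densities, they prove consistency above a threshold label rate and degeneracy below it. Our setting has no maximum principle, the values to be fitted are chosen by the unknown plan, and the sampling measure is arbitrary. We also determine the limit at the threshold.

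\paragraph{Notations}
Throughout, $p\geqslant2$ and $\Omega\subset\R^p$ is a bounded Lipschitz domain. The symbol $\wto$ stands for narrow convergence of measures and weak $H^1$ convergence of fields. $B(x,r)$ is the closed ball, $\T=\R^p/\mathbb Z^p$, and $W_1,W_2$ are the Wasserstein distances. For a measure $\gamma$ on $\Omega$ or on a product $\Omega\times Y$, and for $B\subset\Omega$, both $\gamma|_B$ and $\int_B\cdots\dif\gamma$ refer to the restriction to $\{x\in B\}$. Adjoints are marked by $*$. For $0<r<1$ we set
\[
g(r)=\log(1/r)\quad\text{if }p=2,\qquad g(r)=r^{2-p}\quad\text{if }p\geqslant3 .
\]

\section{Coupled OT model with general source measures}
We first recall some potential theory and formulate the model for a general source. We then study existence and relaxation.

\subsection{Background}
A set is \emph{polar} if its $H^1(\R^p)$ capacity is zero. A measure is \emph{diffuse} if it vanishes on all polar Borel sets. Polar sets have Hausdorff dimension at most $p-2$, and sets of $\sigma$-finite $\mathcal H^{p-2}$ measure are polar \cite[Chapter 5]{AH}. For $u\in H^1(\Omega)$, the value $u(x)$ always means the limit of the averages of $u$ over $B(x,r)$ as $r\to0$, when this limit exists. We use three standard facts.
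\begin{itemize}
\item[(P1)] Outside a polar set, every point is a Lebesgue point of $u\in H^1(\Omega)$ \cite[Chapter 6]{AH}.
\item[(P2)] If $E$ is compact and polar and $O\supset E$ is open, there are $\zeta_n\in C_c^\infty(O;[0,1])$ with $\zeta_n=1$ on $E$ and $\|\zeta_n\|_{H^1}\to0$ \cite[Chapter 2]{AH}.
\item[(P3)] A finite diffuse measure is concentrated on an increasing union of compact sets, on each of which its restriction $\sigma$ has \emph{finite energy}. This means that $\int|v|\dif\sigma\leqslant C\|v\|_{H^1}$ for all $v\in H^1$; see \cite{FP} and \cite[Theorems 2.2.2 and 2.2.4]{FOT}.
\end{itemize}
The kernel of $(1-\Delta)^{-1}$ is comparable to $g(|x|)$ near the origin. Hence a measure of finite energy satisfies
\begin{equation}\label{eq:energy}
\iint_{|x-x'|<1/2}g(|x-x'|)\dif\sigma(x)\dif\sigma(x')<\infty .
\end{equation}

Given $\mu\in\mathcal P(\Omega)$, choose a polar Borel set $S\subset\Omega$ of maximal $\mu$-measure. This is possible because countable unions of polar sets are polar. The set $S$ contains the set $\Lambda$ of atoms of $\mu$. We put
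\[
D=\Omega\setminus S,\qquad Z=S\setminus\Lambda .
\]
Then $\mu|_D$ is diffuse and $\mu|_Z$ has no atoms. By (P3) and inner regularity, we fix increasing compact sets $K_j\subset D$ such that $\mu|_{K_j}$ has finite energy and $\mu(D\setminus K_j)\to0$.

\subsection{Coupled OT model}
Let $\Gamma_D\subset\partial\Omega$ have positive surface measure, and let $\U$ be the space of $u\in H^1(\Omega;\R^p)$ with zero trace on $\Gamma_D$. With $\varepsilon(u)=\frac12(\nabla u+\nabla u^\top)$, we equip $\U$ with the inner product
\[
\fa(u,v)=\int\big[\varepsilon(u):\varepsilon(v)+(\nabla\cdot u)(\nabla\cdot v)\big]\dif x,\qquad \|u\|^2=\fa(u,u).
\]
By Korn's inequality, $\|\cdot\|$ is equivalent to the $H^1$ norm. Writing $T_u={\rm Id}+u$, the functional of \cite{GSX} is
\begin{equation}\label{eq:F}
\F(\pi,u)=(1-\alpha)\int c\dif\pi+\alpha\int h(T_u(x)-y)\dif\pi(x,y)+J(u),
\end{equation}
where
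\[
J(u)=\frac\beta2\|u\|^2+\sum_{i=1}^m w_i\,\rho(A_iu-\Delta_i).
\]
Here $\alpha\in(0,1)$, $\beta>0$, and $w_i>0$. The observation operators $A_i:\U\to\R^p$ are bounded and linear, and the $\Delta_i\in\R^p$ are the landmark displacements. We distinguish three classes of data.
\begin{itemize}
\item They are \emph{admissible} if, as in \cite{GSX}, $c,h,\rho$ are lower semicontinuous with values in $[0,\infty]$, and $h,\rho$ vanish at $0$ and are bounded away from zero outside each neighborhood of $0$.
\item They are \emph{regular} if, in addition, $c\in C(\overline\Omega\times\overline\Omega)$, the functions $h,\rho$ are finite and continuous, and $C^{-1}|z|^q-C\leqslant h(z)\leqslant C(1+|z|^q)$ for some $q,C>0$.
\item They are \emph{quadratic} if $c(x,y)=|x-y|^2$ and $h(z)=\rho(z)=|z|^2$.
\end{itemize}
Let $\U_\mu$ be the set of $u\in\U$ whose value exists $\mu$-a.e., and let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu\in\mathcal P(\Omega)$. The coupled OT problem is
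\begin{equation}\label{eq:P}
\inf\{\F(\pi,u):\pi\in\Pi(\mu,\nu),\ u\in\U_\mu\}.
\end{equation}
If $\mu$ is diffuse, then $\U_\mu=\U$ by (P1). If $\mu$ has a density, \eqref{eq:P} is exactly the problem of \cite{GSX}. In all cases $\U_\mu$ contains $\U_c:=\U\cap C_b(\Omega;\R^p)$.

\subsection{Theoretical properties}
We begin with three lemmas. The first allows us to treat the parts of $\mu$ separately.

\begin{lemma}\label{lem:restrict}
Let $Y$ be Polish and let $\gamma_n\wto\gamma$ in $\mathcal P(\Omega\times Y)$, with first marginals $\mu_n$ and $\mu$. If $B\subset\Omega$ is Borel and $\mu_n|_B\wto\mu|_B$, then $\gamma_n|_B\wto\gamma|_B$.
\end{lemma}
\begin{proof}
The measures $\gamma_n|_B$ are tight. If $\gamma'$ is a cluster point, then $\gamma'$ and $\gamma-\gamma'$ are nonnegative, with first marginals $\mu|_B$ and $\mu|_{\Omega\setminus B}$. Hence $\gamma'=\gamma|_B$.
\end{proof}

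For $\ell\in\mathbb N$, let $h_\ell(z)=\min\{\ell,\inf_{z'}[h(z')+\ell|z-z'|]\}$. Then $h_\ell\uparrow h$ and
\begin{equation}\label{eq:hl}
|h_\ell(z)-h_\ell(z')|\leqslant\ell\,d(z-z'),\qquad\text{where } d(z):=\sum_{k=1}^p\min\{|z_k|,1\}.
\end{equation}

\begin{lemma}\label{lem:lsc}
If $u_n\wto u$ in $\U$, then $\int_Dd(u_n-u)\dif\mu\to0$. If also $\pi_n\wto\pi$ in $\Pi(\mu,\nu)$, then for admissible $h$,
\[
\int_Dh(T_u(x)-y)\dif\pi\leqslant\liminf_{n\to\infty}\int_Dh(T_{u_n}(x)-y)\dif\pi_n .
\]
\end{lemma}
\begin{proof}
The scalar functions $|u_n-u|$ are bounded in $H^1$ and tend to $0$ in $L^2$, so they tend to $0$ weakly in $H^1$. Integration against $\mu|_{K_j}$ is a continuous linear functional on $H^1$. With (P1), this gives $\int_{K_j}|u_n-u|\dif\mu\to0$. The first claim follows because $d$ is bounded and $\mu(D\setminus K_j)\to0$.

For $\psi\in C_b(\Omega;\R^p)$, Lemma~\ref{lem:restrict} shows that $\int_Dh_\ell(T_\psi(x)-y)\dif\pi_n\to\int_Dh_\ell(T_\psi(x)-y)\dif\pi$. Applying \eqref{eq:hl} twice, we obtain
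\[
\liminf_{n\to\infty}\int_Dh(T_{u_n}(x)-y)\dif\pi_n\geqslant\int_Dh_\ell(T_u(x)-y)\dif\pi-2\ell\int_Dd(u-\psi)\dif\mu .
\]
By Lusin's theorem the last integral can be made arbitrarily small. We then let $\ell\to\infty$.
\end{proof}

On $S$, in contrast, the values of a field can be prescribed freely.

\begin{lemma}\label{lem:free}
Let $u\in\U$, let $q>0$, and let $f:S\to\R^p$ be bounded and Borel. There are $\psi_n\in\U_c$ with $\psi_n\to u$ in $H^1$ and $\int_S|\psi_n-f|^q\dif\mu\to0$. If $\int_D|u|^s\dif\mu<\infty$ for a given $s>0$, we can also ensure that $\int_D|\psi_n-u|^s\dif\mu\to0$.
\end{lemma}
\begin{proof}
The componentwise truncations of $u$ belong to $\U$. They converge to $u$ in $H^1$, and in $L^s(\mu|_D)$ when $u$ lies in that space. By a diagonal argument, we may therefore assume that $u$ and $f$ take values in a cube $[-L,L]^p$. It now suffices to find $\psi_n\in\U_c$ with values in this cube that converge to $u$ in $H^1$ and to $f$ in $\mu|_S$-measure. The convergence on $D$ then follows from Lemma~\ref{lem:lsc}.

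The Meyers--Serrin approximation changes $u$ by a small element of $H^1_0$. Applying it and truncating again, we may assume that $u$ is locally Lipschitz. Choose a smooth $\tilde f$ with values in the cube that is close to $f$ in $\mu|_S$-measure, and a compact $E\subset S$ with $\mu(S\setminus E)$ small. Take $\zeta_n$ from (P2) with $O\Subset\Omega$. Since $\tilde f-u$ and its gradient are bounded on $O$, the fields $u+\zeta_n(\tilde f-u)$ converge to $u$ in $H^1$. They take values in the cube and equal $\tilde f$ on $E$. A further diagonal argument finishes the proof.
\end{proof}

\begin{theorem}[Sharp existence]\label{thm:exist}
Fix $\alpha$, $\beta$, and the landmark data. For $\mu\in\mathcal P(\Omega)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ is diffuse.
\item[(b)] Problem \eqref{eq:P} has a minimizer for every $\nu\in\mathcal P(\Omega)$ and all admissible $c,h,\rho$ for which its value is finite.
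\item[(c)] The quadratic problem has a minimizer for every source with bounded density with respect to $\mu$ and every Dirac target.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a), so that $\mu(D)=1$, and let $(\pi_n,u_n)$ be a minimizing sequence. The set $\Pi(\mu,\nu)$ is narrowly compact and $\F\geqslant\frac\beta2\|u\|^2$. Hence $\pi_n\wto\pi$ and $u_n\wto u$ along a subsequence. The first term of \eqref{eq:F} is lower semicontinuous by the Portmanteau theorem, and the second by Lemma~\ref{lem:lsc}. So is $J$, because $A_iu_n\to A_iu$. Thus $(\pi,u)$ is a minimizer, which proves (b). A measure with a density with respect to $\mu$ is again diffuse, so (c) also holds.

Now assume that (a) fails, and choose a compact $E\subset S$ with $\mu(E)>0$. Let $h$ and $\rho$ be quadratic and fix $y_0\in\Omega$. Let $c=0$ on the relatively closed set $(E\times\Omega)\cup(\Omega\times\{y_0\})$ and $c=\infty$ elsewhere. For $y_1\in\Omega\setminus\{y_0\}$, take
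\[
\nu=\mu(E)\delta_{y_1}+(1-\mu(E))\delta_{y_0}.
\]
The only plan $\pi$ of finite cost sends $E$ to $y_1$ and $\Omega\setminus E$ to $y_0$. Put $f(x)=y_1-x$ on $E$ and $f(x)=y_0-x$ on $S\setminus E$. Then
\[
\F(\pi,u)=\Psi(u)+\alpha\int_S|u-f|^2\dif\mu,\qquad \Psi(u):=J(u)+\alpha\int_D|T_u(x)-y_0|^2\dif\mu .
\]
By Lemma~\ref{lem:free}, the value of \eqref{eq:P} is $\inf_\U\Psi<\infty$. A minimizer must therefore minimize $\Psi$ and satisfy $T_u=y_1$ $\mu$-a.e.\ on $E$. But $\Psi$ is strictly convex on its domain and does not depend on $y_1$. Hence a minimizer exists for at most one $y_1$, and (b) fails.

Finally, apply the same argument to the source $\mu|_E/\mu(E)$. The target is then $\delta_{y_1}$ and there is only one plan, so taking $c$ quadratic merely adds a constant to $\F$. Thus (c) fails as well.
\end{proof}

Theorem~\ref{thm:exist} covers every integrable density. It also covers every measure that vanishes on sets of dimension at most $p-2$, such as length on a planar contour or area on a surface in $\R^3$. For length on a rectifiable curve in $\R^3$, on the other hand, the proof shows that the quadratic problem has no solution for all Dirac targets but at most one.

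We next describe what minimizing sequences converge to when $\mu$ is not diffuse. For regular data, define
\[
V(\pi)=\sum_{a\in\Lambda}V_a(\pi),\qquad V_a(\pi)=\min_{z\in\R^p}\int_{\{a\}}h(z-y)\dif\pi(x,y).
\]
Since $h$ is coercive and $\Omega$ is bounded, all these minima are attained in one fixed ball. Consequently, $V_a(\pi)$ is a narrowly continuous function of $\pi|_{\{a\}}$. Moreover, $V_a(\pi)\leqslant C\mu(\{a\})$ on $\Pi(\mu,\nu)$. On $\Pi(\mu,\nu)\times\U$ we set
\begin{equation}\label{eq:F0}
\F_0(\pi,u)=(1-\alpha)\int c\dif\pi+\alpha\int_Dh(T_u(x)-y)\dif\pi+\alpha V(\pi)+J(u).
\end{equation}

\begin{lemma}\label{lem:recover}
Let the data be regular and $(\pi,u)\in\Pi(\mu,\nu)\times\U$. There are $(\pi_n,\psi_n)\in\Pi(\mu,\nu)\times\U_c$ such that $\pi_n\wto\pi$, $\pi_n|_D=\pi|_D$, $\psi_n\to u$ in $H^1$, and
\[
\int_Sh(T_{\psi_n}(x)-y)\dif\pi_n\to V(\pi).
\]
If $u\in L^s(\mu|_D)$ for a given $s>0$, we can also ensure that $\psi_n\to u$ in $L^s(\mu|_D)$.
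\end{lemma}
\begin{proof}
Split $Z$ into finitely many Borel sets $B$ of diameter at most $1/n$. Since $\mu|_B$ has no atoms, some Borel map pushes it to the second marginal of $\pi|_B$. These maps define $t_n:Z\to\Omega$. Let
\[
\pi_n=\pi|_{\Omega\setminus Z}+({\rm Id},t_n)_\#(\mu|_Z).
\]
Then $\pi_n\in\Pi(\mu,\nu)$ and $W_1(\pi_n,\pi)\leqslant1/n$. Put $f_n=t_n-{\rm Id}$ on $Z$. For $a\in\Lambda$, put $f_n(a)=z_a-a$, where $z_a$ attains $V_a(\pi)$. The function $f_n$ is bounded, and $\int_Sh(x+f_n(x)-y)\dif\pi_n=V(\pi)$. By the continuity and growth of $h$, this integral is continuous under $L^q(\mu|_S)$ perturbations of $f_n$. It remains to apply Lemma~\ref{lem:free} to $u$ and $f_n$ for each $n$.
\end{proof}

\begin{theorem}[Relaxation]\label{thm:relax}
Let the data be regular and let $\mu,\nu\in\mathcal P(\Omega)$ be arbitrary. Then $\F_0$ is the sequential lower semicontinuous envelope of $\F$, extended by $+\infty$ for $u\notin\U_\mu$, under narrow convergence of plans and weak convergence of fields. It has a minimizer, and the value of \eqref{eq:P} is $\min\F_0$.

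The solutions of \eqref{eq:P} are exactly the minimizers $(\pi,u)$ of $\F_0$ such that $u\in\U_\mu$, $y=T_u(x)$ holds $\pi|_Z$-a.e., and $T_u(a)$ attains $V_a(\pi)$ for every $a\in\Lambda$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:restrict} and the bound on $V_a$, the function $V$ is continuous on $\Pi(\mu,\nu)$. With Lemma~\ref{lem:lsc}, this shows that $\F_0$ is lower semicontinuous, and the direct method gives a minimizer. Clearly $\F_0\leqslant\F$. If $\F_0(\pi,u)<\infty$, then $u\in L^q(\mu|_D)$, and Lemma~\ref{lem:recover} with $s=q$ gives $\F(\pi_n,\psi_n)\to\F_0(\pi,u)$. Hence $\F_0$ is the envelope and the two infima agree. The conditions in the last assertion say precisely that $\F(\pi,u)=\F_0(\pi,u)$.
\end{proof}

By Theorem~\ref{thm:relax}, only the diffuse part of the source interacts with the deformation. An atom pays only for being split among several targets, and the rest of the polar part pays no coupling penalty. When $\mu$ is diffuse, $\F_0=\F$.

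\section{Computation}
This section determines which continuous problem is solved by the finite-element model of \cite{GSX}. We describe the discretization, estimate the elastic cost of moving individual samples, and then pass to the limit. The data are regular throughout, and $\mu,\nu\in\mathcal P(\Omega)$ are arbitrary.

\subsection{Finite-element-based discretization}
Assume that $\overline\Omega$ is a union of cubes of the lattice $\delta_0\mathbb Z^p$ and that $\Gamma_D$ is a union of their closed faces. For $\delta\in\{\delta_0/n:n\in\mathbb N\}$, let $\U_\delta\subset\U$ be the space of continuous fields that are multilinear ($\mathbb Q_1$) on each cube of $\delta\mathbb Z^p$.

For $\psi\in\U_c$, let $\psi_\delta\in\U_\delta$ be the Cl\'ement-type interpolant \cite{Cle} whose value at each node outside $\Gamma_D$ is the mean of $\psi$ over the adjacent cubes. Then
\begin{equation}\label{eq:clement}
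\|\psi_\delta\|_\infty\leqslant\|\psi\|_\infty,\qquad \psi_\delta\to\psi\ \text{ in }H^1\text{ and locally uniformly in }\Omega .
\end{equation}
The $H^1$ convergence holds because this operator is locally $H^1$-stable on $\U$ and reproduces affine fields on all cubes that do not touch $\partial\Omega$.

Let $\xi_1,\xi_2,\ldots$ be independent with law $\mu$, and let $\mu_N$ be the empirical measure of the first $N$ of them. Let $\nu_N\in\mathcal P(\Omega)$ be any finitely supported measures with $\nu_N\wto\nu$ almost surely. Let $\delta=\delta_N\to0$ be deterministic. We define
\[
\F^N(\pi,u)=\F(\pi,u)\quad\text{if }\pi\in\Pi(\mu_N,\nu_N)\text{ and }u\in\U_{\delta_N},
\]
and $\F^N=+\infty$ otherwise. Minimizing $\F^N$ is the discrete problem of \cite[Section 3.2]{GSX} with an empirical source. Its minimum is attained, by continuity and coercivity.

Write $\theta_N(x)=x/\delta_N\in\T$ for the position of $x$ within its cube. We assume that
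\begin{equation}\label{eq:regime}
\frac{g(\delta_N)}N\to\tau\in[0,\infty],\qquad({\rm Id},\theta_N)_\#\mu\wto\hat\mu\quad\text{in }\mathcal P(\Omega\times\T).
\end{equation}
Both limits exist along a subsequence, and everything below remains valid when $N$ runs through a subsequence. If $\mu$ has a density, then $\hat\mu=\mu\otimes{\rm d}\theta$ by the Riemann--Lebesgue lemma.

\subsection{Elastic cost of moving the samples}
We define a symmetric matrix $M(\theta)$ for $\theta\in\T$. For $p=2$, let $M(\theta)=\kappa I$ with $\kappa=5/(8\pi)$, where $\pi=3.14\ldots$. For $p\geqslant3$, let
\begin{equation}\label{eq:M}
\lambda\cdot M(\theta)\lambda=\sup_v\{2\lambda\cdot v(\theta)-\fa(v,v)\},\qquad\lambda\in\R^p,
\end{equation}
where $v$ ranges over the compactly supported $\mathbb Q_1$ fields on the unit lattice of $\R^p$.

For $x\in\Omega$, define the discrete Green operator $k_x:\R^p\to\U_\delta$ by
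\[
\fa(k_x\lambda,v)=\lambda\cdot v(x)\qquad\text{for all }v\in\U_\delta .
\]
Given a radius $r$, let $\U_{\delta,x}$ be the subspace of fields supported in $B(x,r)$. Let $W_x\lambda$ be the orthogonal projection of $k_x\lambda$ onto $\U_{\delta,x}$. Thus $W_x^*v=v(x)$ for $v\in\U_{\delta,x}$. The subspace is spanned by nodal basis fields, so $x\mapsto W_x$ is Borel.

\begin{lemma}\label{lem:green}
The matrix $M$ is continuous and positive definite on $\T$. Let $K\subset\Omega$ be compact, and let $\delta,r\to0$ with $g(r)=o(g(\delta))$. Then, uniformly in $x\in K$,
\[
\|k_x\|^2=O(g(\delta)),\qquad\|k_x-W_x\|^2=o(g(\delta)),\qquad W_x^*W_x=g(\delta)\big(M(x/\delta)+o(1)\big).
\]
\end{lemma}

The proof is given in Appendix~\ref{app}. By the lemma, moving one sample by a vector $b$ costs an elastic energy of about $\frac{\beta}{2g(\delta)}\,b\cdot M^{-1}b$, and this can be done inside a small ball. The sample has mass $1/N$, which explains the ratio in \eqref{eq:regime}.

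We next choose the balls so that most of them are disjoint. Fix $K=K_j$, put $\sigma=\mu|_K$, and let
\[
\omega(r)=(\sigma\otimes\sigma)\{|x-x'|\leqslant2r\}.
\]
By \eqref{eq:energy}, $g(r)\omega(r)\to0$ as $r\to0$. Hence there are radii $r_N\to0$, depending on $j$, with
\begin{equation}\label{eq:radii}
g(r_N)=o(N),\qquad N\omega(r_N)\to0,\qquad Nr_N^p\to0 .
\end{equation}
Indeed, for fixed $\eta>0$ the solution of $g(r)=\eta N$ satisfies $N\omega(r)\to0$. We let $\eta\to0$ slowly and take the minimum of the resulting radius and $N^{-1/(p-1)}$.

If $\tau>0$, then $g(r_N)=o(g(\delta_N))$, and we define $W_x$ with $r=r_N$. If $\tau=0$, we instead set $W_x=0$. Let $I_N$ be the set of $i\leqslant N$ such that $\xi_i\in K$ and $|\xi_i-\xi_k|>2r_N$ for every other $k\leqslant N$ with $\xi_k\in K$. We call these samples \emph{isolated}.

\begin{lemma}\label{lem:sample}
Almost surely, the following hold for every $K=K_j$.
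\begin{enumerate}
\item[(i)] $({\rm Id},\theta_N)_\#\mu_N\wto\hat\mu$, $\mu_N|_K\wto\mu|_K$, and $\mu_N(\{a\})\to\mu(\{a\})$ for all $a\in\Lambda$.
\item[(ii)] The number of $i\leqslant N$ with $\xi_i\in K$ and $i\notin I_N$ is $o(N)$.
\item[(iii)] If $\tau<\infty$, then for every sequence $v_N\in\U_{\delta_N}$ with $v_N\wto v$,
\[
\int_Kd\big(v_N(x)-W_x^*v_N\big)\dif\mu_N(x)\to\int_Kd(v)\dif\mu .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a function $X_N$ of $\xi_1,\ldots,\xi_N$ changes by at most $C/N$ when one sample is changed. McDiarmid's inequality \cite{McD} gives $\mathbb P(|X_N-\mathbb EX_N|>t)\leqslant2e^{-2Nt^2/C^2}$. Hence $X_N-\mathbb EX_N\to0$ almost surely. Applied to countably many bounded test functions, this proves (i).

The count in (ii) has expectation at most $N^2\omega(r_N)=o(N)$. Removing one sample isolates at most $3^p$ others, since these lie within $2r_N$ of it and are more than $2r_N$ apart. Changing one sample therefore changes the count by a bounded amount, and (ii) follows.

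For (iii), we use the symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT} in the following form. If $x\mapsto e_x$ is a bounded Borel map into $\U_\delta$ and $\phi$ is $1$-Lipschitz with $\phi(0)=0$, then
\[
\mathbb E\sup_{v\in\U_\delta,\,\|v\|\leqslant R}\Big|\int\phi(\fa(e_x,v))\dif(\mu_N-\mu)\Big|\leqslant\frac{4R}{\sqrt N}\sup_x\|e_x\| .
\]
By Lemma~\ref{lem:green}, $\sup_K\|k_x-W_x\|^2=o(N)$, both for $\tau=0$ and for $0<\tau<\infty$. We apply the inequality to each column of $\mathbf 1_K(x)(k_x-W_x)$, with $\phi(t)=\min\{|t|,1\}$. It shows that
\[
X_N=\sup_{v\in\U_\delta,\,\|v\|\leqslant R}\Big|\int_Kd\big(v(x)-W_x^*v\big)\dif(\mu_N-\mu)\Big|
\]
satisfies $\mathbb EX_N\to0$. Changing one sample changes $X_N$ by at most $p/N$. Thus $X_N\to0$ almost surely for every $R\in\mathbb N$.

By Lemma~\ref{lem:lsc}, $\int d(v_N)\dif\sigma\to\int d(v)\dif\sigma$. It remains to show that $\int|W_x^*v_N|\dif\sigma\to0$ when $0<\tau<\infty$. Write $r=r_N$. The support and norm of $W_x$ give
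\[
|W_x^*v_N|^2\leqslant Cg(\delta)\int_{B(x,r)}|\nabla v_N|^2\dif z .
\]
Let $n(x)=\sigma(B(x,2r))$, which is positive $\sigma$-a.e.\ and satisfies $\int n\dif\sigma=\omega(r)$. For $x\in B(z,r)$ we have $n(x)\geqslant\sigma(B(z,r))$, so $\int_{B(z,r)}n^{-1}\dif\sigma\leqslant1$ for every $z$. By the Cauchy--Schwarz inequality and Fubini's theorem,
\[
\Big(\int|W_x^*v_N|\dif\sigma\Big)^2\leqslant\omega(r)\int\frac{|W_x^*v_N|^2}{n(x)}\dif\sigma\leqslant Cg(\delta)\,\omega(r)\int_\Omega|\nabla v_N|^2\dif z .
\]
This tends to $0$ by \eqref{eq:radii}, since $g(\delta)=O(N)$.
\end{proof}

\subsection{Convergence}
The effective coupling penalty is $H_0(\theta,z)=\alpha h(z)$ for $\tau=0$, $H_\infty=0$ for $\tau=\infty$, and
\begin{equation}\label{eq:H}
H_\tau(\theta,z)=\min_{b\in\R^p}\Big\{\alpha h(z+b)+\frac\beta{2\tau}\,b\cdot M(\theta)^{-1}b\Big\}\qquad\text{for }0<\tau<\infty .
\end{equation}
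It is continuous in $(\theta,z)$. For $\tau<\infty$ it satisfies
\begin{equation}\label{eq:growth}
C^{-1}|z|^s-C\leqslant H_\tau(\theta,z)\leqslant C(1+|z|^s),
\end{equation}
with $s=q$ if $\tau=0$ and $s=\min\{q,2\}$ otherwise. For the upper bound, take $b=0$ or $b=-z$. For the lower bound, note that $|b|$ or $|z+b|$ is at least $|z|/2$.

A \emph{lift} of $\pi\in\Pi(\mu,\nu)$ is a measure $\hat\pi\in\mathcal P(\Omega\times\T\times\Omega)$ with $(x,\theta)$-marginal $\hat\mu$ and $(x,y)$-marginal $\pi$. Lifts exist by the gluing lemma, and they can be chosen separately over $D$ and $S$. Hence
\[
R_\tau(\pi,u)=\inf_{\hat\pi\text{ a lift of }\pi}\int_DH_\tau(\theta,T_u(x)-y)\dif\hat\pi
\]
depends on $\pi$ only through $\pi|_D$. We define
\begin{equation}\label{eq:Ftau}
\F_\tau(\pi,u)=(1-\alpha)\int c\dif\pi+R_\tau(\pi,u)+\alpha V(\pi)+J(u),
\end{equation}
with $\F_\tau=+\infty$ if $\pi\notin\Pi(\mu,\nu)$. For $\tau=0$ this agrees with \eqref{eq:F0}.

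\begin{theorem}[Limit of the discrete problems]\label{thm:limit}
Let the data be regular, let $\mu,\nu\in\mathcal P(\Omega)$ be arbitrary, and assume \eqref{eq:regime}. Almost surely, $\F^N$ $\Gamma$-converges to $\F_\tau$ on $\mathcal P(\Omega\times\Omega)\times\U$, with the narrow topology for plans and the $L^2$ topology for fields. Moreover, $\F_\tau$ has a minimizer and, almost surely,
\[
\min\F^N\to\min\F_\tau .
\]
Every sequence of discrete minimizers is relatively compact, and its cluster points minimize $\F_\tau$.
\end{theorem}
\begin{proof}
Fix a realization for which Lemma~\ref{lem:sample} holds and $\nu_N\wto\nu$. We write $\theta_i=\theta_N(\xi_i)$, and $\psi_N$ for the interpolant in \eqref{eq:clement} with $\delta=\delta_N$.

\emph{Step 1: lower bound.}
Let $(\pi_N,u_N)\to(\pi,u)$. Passing to a subsequence, we may assume that $\F^N(\pi_N,u_N)$ is bounded and converges to its lower limit. Then $\pi\in\Pi(\mu,\nu)$ and $u_N\wto u$. Let $\hat\pi_N$ be the image of $\pi_N$ under $(x,y)\mapsto(x,\theta_N(x),y)$. Along a further subsequence, $\hat\pi_N$ converges to a lift $\hat\pi$ of $\pi$.

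The transport cost and the landmark terms converge. For $a\in\Lambda$, Lemma~\ref{lem:restrict} gives
\[
\int_{\{a\}}h(T_{u_N}(x)-y)\dif\pi_N\geqslant V_a(\pi_N)\to V_a(\pi).
\]
Since $h\geqslant0$, it suffices to prove for each $K=K_j$ that
\begin{equation}\label{eq:liminf}
\liminf_{N\to\infty}\Big[\frac\beta2\|u_N\|^2+\alpha\int_Kh(T_{u_N}(x)-y)\dif\pi_N\Big]\geqslant\frac\beta2\|u\|^2+\int_KH_\tau(\theta,T_u(x)-y)\dif\hat\pi .
\end{equation}
Indeed, we can then add finitely many atoms and exhaust $D$ and $\Lambda$.

For $\tau=\infty$, \eqref{eq:liminf} is the weak lower semicontinuity of the norm. Let $\tau<\infty$, and define $H_\tau^\ell$ as $H_\tau$ with $h_\ell$ in place of $h$. This function is bounded and continuous. It increases to $H_\tau$ as $\ell\to\infty$, because $h_\ell\to h$ locally uniformly and, for fixed $z$, the minimizers in \eqref{eq:H} remain bounded.

Fix $\psi\in\U_c$ and put $v_N=u_N-\psi_N$, so that $v_N\wto u-\psi$. By \eqref{eq:clement},
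\begin{equation}\label{eq:split}
\|u_N\|^2-\|v_N\|^2=2\fa(u_N,\psi_N)-\|\psi_N\|^2\to\|u\|^2-\|u-\psi\|^2 .
\end{equation}
By \eqref{eq:hl}, \eqref{eq:clement}, and Lemma~\ref{lem:sample}(iii),
\begin{equation}\label{eq:replace}
\int_Kh(T_{u_N}(x)-y)\dif\pi_N\geqslant\int_Kh_\ell(T_\psi(x)+W_x^*v_N-y)\dif\pi_N-\ell\int_Kd(u-\psi)\dif\mu-o(1).
\end{equation}
We claim that
\begin{equation}\label{eq:key}
\frac\beta2\|v_N\|^2+\alpha\int_Kh_\ell(T_\psi(x)+W_x^*v_N-y)\dif\pi_N\geqslant\int_KH^\ell_\tau(\theta,T_\psi(x)-y)\dif\hat\pi_N-o(1).
\end{equation}
For $\tau=0$ this is immediate, since $W_x=0$. For $\tau>0$, put $b_i=W_{\xi_i}^*v_N$. The ranges of the operators $W_{\xi_i}$, $i\in I_N$, are mutually orthogonal, since their supports are disjoint. Bessel's inequality and Lemma~\ref{lem:green} give
\[
\|v_N\|^2\geqslant\sum_{i\in I_N}b_i\cdot(W_{\xi_i}^*W_{\xi_i})^{-1}b_i\geqslant\frac{1-o(1)}{\tau N}\sum_{i\in I_N}b_i\cdot M(\theta_i)^{-1}b_i .
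\]
Each isolated sample has mass $1/N$, and $b_i$ is a competitor in the definition of $H^\ell_\tau(\theta_i,T_\psi(\xi_i)-y)$ for every $y$. Thus the left side of \eqref{eq:key} is at least $1-o(1)$ times the contribution of the isolated samples to the integral on the right. Since $H^\ell_\tau$ is bounded, Lemma~\ref{lem:sample}(ii) proves \eqref{eq:key}.

Combining \eqref{eq:split}--\eqref{eq:key} with Lemma~\ref{lem:restrict}, we find that the left side of \eqref{eq:liminf} is at least
\[
\frac\beta2\big(\|u\|^2-\|u-\psi\|^2\big)+\int_KH^\ell_\tau(\theta,T_\psi(x)-y)\dif\hat\pi-\ell\int_Kd(u-\psi)\dif\mu .
\]
By Lemma~\ref{lem:free} we may let $\psi\to u$ in $H^1$, and then $\psi\to u$ in $\mu|_K$-measure by Lemma~\ref{lem:lsc}. Letting $\ell\to\infty$ afterwards proves \eqref{eq:liminf}.

\emph{Step 2: recovery of the plan.}
Let $\hat\pi$ be a lift of $\pi\in\Pi(\mu,\nu)$. Choose points $(x_i',\theta_i',y_i)_{i\leqslant N}$ whose empirical measures converge to $\hat\pi$. The empirical measures of $(x'_i,\theta_i')$ and of $(\xi_i,\theta_i)$ both converge to $\hat\mu$, so their $W_1$ distance tends to $0$. By Birkhoff's theorem this distance is realized by a permutation. After relabeling the $y_i$ for each $N$, the empirical measures $\gamma_N$ of $(\xi_i,\theta_i,y_i)_{i\leqslant N}$ therefore converge to $\hat\pi$.

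Next, couple the empirical measure of the $y_i$ optimally with $\nu_N$. This gives probability measures $\nu_{N,i}$ with
\begin{equation}\label{eq:near}
\frac1N\sum_{i=1}^N\nu_{N,i}=\nu_N,\qquad\frac1N\sum_{i=1}^N\int|y-y_i|\dif\nu_{N,i}(y)\to0 .
\end{equation}
Let $\pi_N$ distribute the mass of the $i$th sample according to $\nu_{N,i}$. Then $\pi_N\in\Pi(\mu_N,\nu_N)$ and $\pi_N\wto\pi$.

\emph{Step 3: recovery of a continuous field.}
Fix $\psi\in\U_c$ and $K=K_j$, and put $z_i=T_\psi(\xi_i)-y_i$. If $\tau=0$, let $\varphi_N=0$. If $0<\tau<\infty$, let $b_i$ attain $H_\tau(\theta_i,z_i)$, and if $\tau=\infty$, let $b_i=-z_i$. In these two cases the $b_i$ are uniformly bounded, and we set
\[
\varphi_N=\sum_{i\in I_N}W_{\xi_i}(W_{\xi_i}^*W_{\xi_i})^{-1}b_i .
\]
The summands have disjoint supports. Hence $\varphi_N(\xi_i)=b_i$ for $i\in I_N$, and
\begin{equation}\label{eq:bump}
\|\varphi_N\|^2=\frac1{g(\delta_N)}\sum_{i\in I_N}b_i\cdot M(\theta_i)^{-1}b_i+o(1)=O(1).
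\end{equation}
Each summand has norm $O(g(\delta_N)^{-1/2})$. The bound on $k_x$ in Lemma~\ref{lem:green}, applied on a compact neighborhood of $K$, gives $\|\varphi_N\|_\infty=O(1)$. The support of $\varphi_N$ has volume $O(Nr_N^p)=o(1)$, so $\varphi_N\wto0$.

Only $o(N)$ samples outside $K$ lie in this support. Indeed, for the closed $\eta$-neighborhood $K^\eta$ of $K$, Lemma~\ref{lem:sample}(i) gives $\limsup_N\mu_N(K^\eta\setminus K)\leqslant\mu(K^\eta\setminus K)$, which tends to $0$ with $\eta$.

For every $\tau$, the fields $u_N=\psi_N+\varphi_N$ are thus uniformly bounded, converge weakly to $\psi$, and satisfy $J(u_N)=J(\psi)+\frac\beta2\|\varphi_N\|^2+o(1)$. The function $h$ is uniformly continuous on bounded sets, and the $\mu_N$ are tight. By \eqref{eq:clement} and \eqref{eq:near},
\[
\int h(T_{u_N}(x)-y)\dif\pi_N=\frac1N\sum_{i=1}^Nh(z_i+\varphi_N(\xi_i))+o(1).
\]
Using \eqref{eq:bump}, the choice of the $b_i$, and Lemma~\ref{lem:sample}(ii), we obtain
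\[
\frac\beta2\|\varphi_N\|^2+\alpha\int h(T_{u_N}(x)-y)\dif\pi_N=\frac1N\sum_{\xi_i\in K}H_\tau(\theta_i,z_i)+\frac\alpha N\sum_{\xi_i\notin K}h(z_i)+o(1).
\]
By Lemma~\ref{lem:restrict} applied to $\gamma_N$, the right side converges to
\[
\int_KH_\tau(\theta,T_\psi(x)-y)\dif\hat\pi+\alpha\int_{\Omega\setminus K}h(T_\psi(x)-y)\dif\pi .
\]
Let $\F^+$ be the upper $\Gamma$-limit of $\F^N$. Letting $j\to\infty$ and taking the infimum over lifts, we conclude that
\begin{equation}\label{eq:limsup}
\F^+(\pi,\psi)\leqslant(1-\alpha)\int c\dif\pi+R_\tau(\pi,\psi)+\alpha\int_Sh(T_\psi(x)-y)\dif\pi+J(\psi).
\end{equation}

\emph{Step 4: general fields and minimizers.}
Suppose that $\F_\tau(\pi,u)<\infty$. If $\tau<\infty$, then $u\in L^s(\mu|_D)$ by \eqref{eq:growth}. Take $(\pi_n,\psi_n)$ from Lemma~\ref{lem:recover}, with this $s$ when $\tau<\infty$. For each fixed lift of $\pi$, the integral defining $R_\tau$ is continuous along $\psi_n\to u$, by \eqref{eq:growth} and Vitali's theorem (it vanishes if $\tau=\infty$). Since $\pi_n|_D=\pi|_D$, it follows that $\limsup_nR_\tau(\pi_n,\psi_n)\leqslant R_\tau(\pi,u)$. An upper $\Gamma$-limit is lower semicontinuous, so \eqref{eq:limsup} gives
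\[
\F^+(\pi,u)\leqslant\liminf_{n\to\infty}\F^+(\pi_n,\psi_n)\leqslant\F_\tau(\pi,u).
\]
Together with Step 1, this proves the $\Gamma$-convergence.

Finally, $\min\F^N\leqslant\F(\mu_N\otimes\nu_N,0)\leqslant C$. The minimizing fields are therefore bounded in $\U$, and the minimizing plans are tight because their marginals converge. By Step 1, the limit of any convergent subsequence of minimizers has $\F_\tau$-value at most the lower limit of $\min\F^N$ along that subsequence. The upper bound gives $\limsup_N\min\F^N\leqslant\inf\F_\tau$. The remaining assertions follow.
\end{proof}

If $p=2$ or $\tau\in\{0,\infty\}$, then $H_\tau$ does not depend on $\theta$. The proof can then be read without this variable, so the second condition in \eqref{eq:regime} is unnecessary. In particular, by Theorem~\ref{thm:relax}, the condition $g(\delta_N)=o(N)$ ensures convergence to the value of \eqref{eq:P} for every source, even when \eqref{eq:P} has no solution. For the quadratic model, which is the one computed in \cite{GSX}, this condition is also necessary.

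\begin{corollary}[Sharp consistency threshold]\label{cor:threshold}
Let the data be quadratic and $\mu$ diffuse. Let $u^{\rm lm}$ be the unique minimizer of $J$, and let $\delta_N\to0$.
\begin{enumerate}
\item Suppose that $\nu\neq(T_{u^{\rm lm}})_\#\mu$. Then $\min\F^N$ converges almost surely to the value of \eqref{eq:P} if and only if $N/g(\delta_N)\to\infty$.
\item If $N/g(\delta_N)\to0$, then almost surely $\min\F^N\to(1-\alpha)W_2^2(\mu,\nu)+J(u^{\rm lm})$. The minimizing fields converge to $u^{\rm lm}$ in $H^1$, and all cluster points of the minimizing plans are classical optimal plans.
\item If $p=2$ and $\log(1/\delta_N)/N\to\tau\in(0,\infty)$, the limit functional is \eqref{eq:F} with the weight $\alpha$ of the second term replaced by
\[
\frac{\alpha}{1+2\kappa\alpha\tau/\beta},\qquad\kappa=\frac5{8\pi}.
\]
The weight $1-\alpha$ of the first term is unchanged.
\end{enumerate}
\end{corollary}
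\begin{proof}
Here $V=0$ and $\F_0=\F$. Part 3 follows by computing the minimum in \eqref{eq:H}. Part 2 is the case $\tau=\infty$ of Theorem~\ref{thm:limit}. For the strong convergence, note that $J$ is strongly convex and
\[
J(u_N)\leqslant\min\F^N-(1-\alpha)W_2^2(\mu_N,\nu_N)\to J(u^{\rm lm}).
\]

Sufficiency in part 1 is the case $\tau=0$. If $N/g(\delta_N)\not\to\infty$, then \eqref{eq:regime} holds along a subsequence with $\tau>0$. It suffices to show that $\min\F_\tau<\min\F_0$. Let $(\pi,u)$ minimize $\F_0$. Taking $b=-tz$ with small $t>0$ shows that $H_\tau(\theta,z)<\alpha|z|^2$ for $z\neq0$. Hence $\F_\tau(\pi,u)<\F_0(\pi,u)$ unless $y=T_u(x)$ $\pi$-a.e. In that case, for $\psi\in\U_c$,
\[
0\leqslant\F(\pi,u+t\psi)-\F(\pi,u)=J(u+t\psi)-J(u)+O(t^2).
\]
Thus $J'(u)$ vanishes on the dense subspace $\U_c$, and $u=u^{\rm lm}$. This gives $\nu=(T_{u^{\rm lm}})_\#\mu$, which was excluded.
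\end{proof}

The excluded target is the one that the landmarks already match exactly. For every other target, consistency requires $N\gg\log(1/\delta)$ in the plane and $N\gg1/\delta$ in $\R^3$. These numbers are far below the order $\delta^{-p}$ of the number of unknowns. Refining the mesh beyond the threshold, however, removes the influence of the distributions on the computed deformation.

\section{Conclusions}
We characterized the source measures for which the coupled OT model is always solvable, and computed its relaxation for all other sources. We also identified the limit of the sampled finite-element problem in every scaling regime. Capacity governs both questions: that of the sets charged by $\mu$ decides existence, and that of a mesh cell decides consistency.

The discrete results concern global minimizers, independent samples, and uniform Cartesian meshes, and they give no rate. Error estimates, deterministic quadrature, and unstructured meshes remain to be studied.

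\appendix
\section{Proof of Lemma \ref{lem:green}}\label{app}
\begin{proof}
Write $g=g(\delta)$. The hypothesis implies $r/\delta\to\infty$. For the three estimates, it suffices to construct linear maps $Y_x:\R^p\to\U_{\delta,x}$ such that, uniformly on $K$,
\begin{equation}\label{eq:Y}
\|k_x-Y_x\|=o(\sqrt g),\qquad k_x^*Y_x=g\,\big(M(x/\delta)+o(1)\big).
\end{equation}
Indeed, \eqref{eq:Y} gives $\|k_x\|^2\leqslant Cg+o(\sqrt g)\|k_x\|$. Hence $\|k_x\|^2=O(g)$ and $k_x^*k_x=g(M(x/\delta)+o(1))$. By orthogonality,
\[
\|k_x-W_x\|\leqslant\|k_x-Y_x\|,\qquad W_x^*W_x=k_x^*k_x-(k_x-W_x)^*(k_x-W_x),
\]
and the estimates follow. Note that $k_x^*Y_x\lambda=(Y_x\lambda)(x)$. We write $\mathcal I_\delta$ for nodal interpolation. When one of $u,v$ has compact support, integration by parts gives
\begin{equation}\label{eq:korn}
\fa(u,v)=\int\Big[\frac12\nabla u:\nabla v+\frac32(\nabla\cdot u)(\nabla\cdot v)\Big]\dif z .
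\end{equation}

\emph{The case $p\geqslant3$.}
Let $\mathcal H$ be the completion under $\fa$ of the fields in \eqref{eq:M}. By \eqref{eq:korn} and Sobolev's inequality, $\mathcal H$ is a space of $\mathbb Q_1$ fields embedded in $L^{2p/(p-2)}$. Evaluation at $\theta$ is therefore continuous on $\mathcal H$. Let $k^\infty_\theta:\R^p\to\mathcal H$ be its adjoint. Then $M(\theta)=(k_\theta^\infty)^*k_\theta^\infty$. This matrix is periodic by translation invariance, and positive definite because evaluation is onto. On $[0,1]^p$, the operator $k^\infty_\theta$ is the multilinear interpolant of its values at the vertices. In particular, $M$ is continuous.

Given $\eta>0$, approximate the vertex values by operators with compactly supported columns. Interpolating, we obtain $P_\theta$ with $\|k_\theta^\infty-P_\theta\|\leqslant\eta$ and supports in one ball, for all $\theta\in[0,1]^p$. For $x=\delta(n+\theta)$ with $n\in\mathbb Z^p$, set
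\[
(Y_x\lambda)(z)=\delta^{2-p}(P_\theta\lambda)(z/\delta-n).
\]
For small $\delta$ this field lies in $\U_{\delta,x}$, and $k_x^*Y_x=g(M(\theta)+O(\eta))$.

Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K$. For $v\in\U_\delta$, the product rule for nodal differences gives $\|\mathcal I_\delta(\chi v)\|\leqslant C\|v\|$. Extend $\mathcal I_\delta(\chi v)$ by zero and put $v^\sharp(z)=\mathcal I_\delta(\chi v)(\delta(z+n))$. Then $\|v^\sharp\|_{\mathcal H}\leqslant C\sqrt g\,\|v\|$, and a change of variables gives
\[
\lambda\cdot v(x)-\fa(Y_x\lambda,v)=\fa\big((k_\theta^\infty-P_\theta)\lambda,v^\sharp\big).
\]
Thus $\|k_x-Y_x\|\leqslant C\eta\sqrt g$, with $C$ independent of $\eta$. Letting $\eta\to0$ slowly proves \eqref{eq:Y}.

\emph{The case $p=2$.}
The operator associated with \eqref{eq:korn} is $\mathcal L=-\frac12\Delta-\frac32\nabla\operatorname{div}$. Its inverse symbol is $2|\xi|^{-2}I-\frac32|\xi|^{-4}\xi\otimes\xi$, and a fundamental solution is the Kelvin matrix
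\[
G(z)=\frac5{8\pi}\log\frac1{|z|}\,I+\frac3{8\pi}\frac{z\otimes z}{|z|^2}.
\]
Let $G_0$ be the product of $G$ with a smooth cutoff that is supported in $B(0,1/2)$ and equals $1$ near $0$. Then $\mathcal LG_0$ is the sum of $I$ times the Dirac mass at $0$ and a smooth compactly supported matrix $f$. Let $\phi_\delta$ be a standard even mollifier supported in $B(0,\delta)$, and put
\[
\tilde G=G_0(\cdot/r)*\phi_\delta,\qquad Y_x\lambda=\mathcal I_\delta\big(\tilde G(\cdot-x)\lambda\big).
\]
For small $\delta$ we have $Y_x\lambda\in\U_{\delta,x}$. The formula for $G$ gives
\[
\tilde G(0)=\kappa\log(r/\delta)I+O(1),\qquad|\nabla^k\tilde G(z)|\leqslant C(|z|+\delta)^{-k}\quad(k=1,2).
\]
The interpolation error is therefore at most $C\delta\|\nabla\tilde G\|_\infty\leqslant C$ in the uniform norm, and at most $C\delta\|\nabla^2\tilde G\|_{L^2}\leqslant C$ in $H^1$. The first bound and $\log(1/r)=o(g)$ give the second part of \eqref{eq:Y}.

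With $f_r=r^{-2}f(\cdot/r)$, we have for $v\in\U_\delta$
\[
\fa\big(\tilde G(\cdot-x)\lambda,v\big)=\lambda\cdot(\phi_\delta*v)(x)+\int\big((f_r*\phi_\delta)(z-x)\lambda\big)\cdot v(z)\dif z .
\]
The inverse inequality in dimension two gives $|(\phi_\delta*v)(x)-v(x)|\leqslant\delta\|\nabla v\|_\infty\leqslant C\|v\|$. Since $\hat f$ is a Schwartz function,
\[
\|f_r*\phi_\delta\|_{H^{-1}(\R^2)}^2\leqslant C\int\frac{|\hat f(r\xi)|^2}{1+|\xi|^2}\dif\xi\leqslant C\log(1/r).
\]
Extending $v$ to $H^1(\R^2)$ and adding the $H^1$ interpolation error, we obtain
\[
\|k_x-Y_x\|\leqslant C\big(1+\sqrt{g(r)}\big)=o(\sqrt g).
\]
This proves \eqref{eq:Y}.
\end{proof}

\end{document}
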